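# Hitting or avoiding balls in the $L_1$-norm

Claude

*Autonomous unpublished manuscript*

We study three problems concerning a box and $n$ balls of the $L_1$-norm in $\mathbb{R}^d$, for fixed $d$: decide whether some point of the box is uncovered, find a least covered point, and find a most covered point. For $d\ge 3$, we solve the first problem in $O(n^{(3d+1)/4}\log^{O(1)}n)$ time, and we find a largest empty ball within the same bound. Assuming the Strong Exponential Time Hypothesis, the other two problems require $n^{d-o(d)}$ time as $d$ grows, even for equal radii. Under this hypothesis and in large dimension, hitting $L_1$-balls is therefore harder than avoiding them, and harder than hitting cubes. Finally, the first problem is at least as hard as $K$-SUM with $K=d-o(d)$.

## 1. Introduction

Crama and Ibaraki [9] investigated the problem of placing a point in a box of $\mathbb{R}^d$ so that it lies in as many, or in as few, of $n$ given Euclidean balls as possible. Their motivation came from marketing, where the coordinates are the attributes of a product. A deeply covered point is then a good position for a new product, and an uncovered point is a niche. At the end of their paper, they observed that little was known when distances are measured in the $L_1$-norm. This norm, which adds up the discrepancies in the separate attributes, is a classical model of perceived dissimilarity (see Attneave [3]).

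The bounds in [9] display a marked asymmetry. Power diagrams decide whether an uncovered point exists in time $n^{d/2+O(1)}$, whereas the algorithms for the covering problems take time $n^{d+O(1)}$. For maximum covering, the exponent $d$ is optimal under the affine degeneracy hypothesis (Petručeņa [17]). The known bounds for the $L_\infty$-norm show no such asymmetry, since all these problems can be solved for cubes in time $n^{d/2+O(1)}$ (Overmars and Yap [16], Chan [6]).

This suggests the question addressed here: *in the $L_1$-norm, is hitting harder than avoiding?* One might expect a negative answer. Like cubes, $L_1$-balls have a fixed set of facet directions, and in the plane the two norms differ only by a similarity. For $d=3$, the $L_1$ Voronoi diagram of points in general position has quadratic worst-case complexity (Boissonnat et al. [5]). In general dimension, all three problems can be solved in $O(n^{d+1})$ time by examining the arrangement of the facet hyperplanes. We know of no published bound of the form $n^{(1-\varepsilon)d}$, with $\varepsilon>0$ independent of $d$, for any of them.

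We show that the answer is positive for all large $d$, provided that the Strong Exponential Time Hypothesis (SETH) holds. The problems are defined in section 2. In section 3, we prove that SETH forces the exponent $d-o(d)$ for both covering problems, and we reduce $K$-SUM to the search for an uncovered point. In section 4, we carry out this search with exponent at most $(3d+1)/4$, without any hypothesis. In section 5, we approximate minimum covering with the same exponent.

## 2. Definitions and statement of the problems

We write $\|x\|=\sum_j|x_j|$. The input consists of a closed axis-parallel box $Q\subseteq\mathbb{R}^d$ and of balls $B_1,\dots,B_n$ of this norm, with centers $c_i$ and radii $r_i$. The balls are either all open or all closed. We use the terminology of [9]:

**Feasibility:** Is some point of $Q$ outside all the balls?

**Minimum covering:** Find a point of $Q$ lying in the fewest balls.

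**Maximum covering:** Find a point of $Q$ lying in the most balls.

The covering problems have four versions, MIN-OPEN, MIN-CLOSED, MAX-OPEN and MAX-CLOSED. The *clearance* of an instance is

$$\varphi=\max_{x\in Q}\ \min_i\,(\|x-c_i\|-r_i).$$

An instance is feasible if and only if $\varphi\ge0$ (open balls) or $\varphi>0$ (closed balls). When all $r_i$ are zero, $\varphi$ is the radius of a *largest empty ball*, that is, a largest ball centered in $Q$ with no $c_i$ in its interior.

The dimension is fixed, and hidden constants, including exponents of logarithms, may depend on it. Our algorithms operate on the data only by additions, comparisons and multiplications by constants.

A *sign vector* is an element of $\{-1,1\}^d$, and $\mathbf 1$ denotes the all-ones vector. Balls of a common large radius can imitate halfspaces whose normals are sign vectors. Indeed, let $Q=[-H,H]^d$, let $\sigma$ be a sign vector, and suppose that $\rho\ge dH+|b|$. For $c=\frac{\rho+b}{d}\,\sigma$, we have

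$$\|x-c\|-\rho=b-\sigma\cdot x\qquad(x\in Q).\tag{1}$$

Thus, the ball with center $c$ and radius $\rho$ coincides on $Q$ with $\{\sigma\cdot x\ge b\}$ if it is closed, and with $\{\sigma\cdot x>b\}$ if it is open.

SETH [13] asserts that, for every $\varepsilon>0$, there is an $h$ such that $h$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time. We shall use the sparsification lemma [14]: for all $h$ and $\delta>0$, there is a constant $c$ such that any $h$-CNF formula on $N$ variables can be rewritten, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ such formulas with at most $cN$ clauses each.

## 3. Hardness results

The obstacle to a reduction is that (1) only provides coefficients $\pm1$. Our first lemma shows that any bounded number of nonnegative, bounded integer coefficients can be simulated at the price of $o(d)$ coordinates. The construction is a product of parity checks, and its disjoint recovery sets are used as in the batch codes of Ishai et al. [15]. An equation $\ell\cdot x=0$ is called *binary* if $\ell\in\{0,1\}^d$.

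**Lemma 1.** Fix positive integers $h$ and $A$. For all large $d$, there exist an integer $k=d-o(d)$ and a subspace $W\subseteq\mathbb{R}^d$ such that:

(i) $W$ is defined by binary equations, one of which is $\mathbf 1\cdot x=0$;

(ii) the coordinates $x_1,\dots,x_k$ are free on $W$, and the others are integer linear combinations of them;

(iii) for every $I\subseteq\{1,\dots,k\}$ with $|I|\le h$ and all integers $0\le a_j\le A$ $(j\in I)$, there is a vector $\ell\in\{0,1\}^d$ which vanishes on $I$ and satisfies $\ell\cdot x=-\sum_{j\in I}a_jx_j$ for all $x\in W$.

*Proof.* Let $R=A+2h$ and $q=\lceil d^{1/R}\rceil$. The grid $\{1,\dots,q\}^R$ has $Rq^{R-1}=o(d)$ axis-parallel lines. Put $k=d-Rq^{R-1}-1$, and identify $1,\dots,k$ with distinct grid points. Associate a further coordinate $u_\Lambda$ with each line $\Lambda$, and impose

$$u_\Lambda+\sum_{j\in\Lambda,\ j\le k}x_j=0.$$

The one remaining coordinate is determined by $\mathbf 1\cdot x=0$. This gives (i) and (ii).

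For (iii), say that a direction $e$ is *forbidden* for $j\in I$ if some other point of $I$ differs from $j$ in at most two positions, one of which is $e$. At most $2(h-1)$ directions are forbidden for $j$. We can therefore select $a_j$ lines through $j$ whose directions are not forbidden. None of them contains another point of $I$, and two of them meet only at $j$.

Suppose that lines selected for $j\ne j'$, with directions $e$ and $e'$, have a common point. Then $j$ and $j'$ agree outside positions $e$ and $e'$. Hence, $e$ is forbidden for $j$ or $e'$ is forbidden for $j'$, a contradiction.

Now, for each line $\Lambda$ selected for a point $j$, give coefficient 1 to $u_\Lambda$ and to the coordinates in $\Lambda\setminus\{j\}$. No coordinate is used twice, no coordinate of $I$ is used, and each line contributes $-x_j$ on $W$. □

**Theorem 1.** Assume SETH. For every $\varepsilon>0$ and every sufficiently large $d$, none of MIN-OPEN, MIN-CLOSED, MAX-OPEN and MAX-CLOSED can be solved in $O(n^{(1-\varepsilon)d})$ time. This holds even if the radii are equal, the data are integers of $O(\log n)$ bits, and only the optimal value is required.

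The proof stores truth values in residues modulo several primes. Chinese remaindering was used for geometric lower bounds by Chen [8]. Here we apply it digit by digit, so that the coefficients remain bounded.

*Proof.* Suppose that one of the four problems admits such an algorithm for some $\varepsilon\in(0,1)$ and infinitely many $d$. Put $\delta=\varepsilon/10$, and let $h$ be arbitrary. We shall solve $h$-SAT in time $2^{(1-\varepsilon/2)N}N^{O(1)}$.

*Step 1: the formula.* Apply the sparsification lemma, and branch on the at most $\delta N$ variables which occur in more than $hc/\delta$ clauses. We obtain at most $2^{2\delta N}$ formulas with $O(N)$ clauses, in which each variable shares a clause with at most $\Delta$ others. The constant $\Delta$ depends only on $h$ and $\delta$. Consider one of these formulas.

Choose $T_0\ge h$ so large that, with $T=T_0+\Delta+1$,

$$(1+1/T_0)\,(T+h)/T_0\le1+\delta.\tag{2}$$

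Color the variables greedily with $\Delta+1$ colors, so that variables in a common clause receive distinct colors. By splitting the color classes, we obtain at most $T$ classes of at most $\lceil N/T_0\rceil$ variables each. No clause has two variables in the same class.

Choose $b\ge T_0$ such that there are $T$ distinct primes $p_1,\dots,p_T$ between $2^b$ and $2^{b+1}$, and put

$$P=p_1p_2\cdots p_T,\qquad A=2^{(b+1)h},\qquad D=AP.$$

Finally, choose one of the dimensions $d$ for which the algorithm exists, so large that lemma 1, applied to $h$ and $A$, gives $d\le(1+\delta)k$, and that $(1-\varepsilon)d\ge1$. None of these constants depends on $N$.

*Step 2: a system of constraints.* Let $m=\big\lceil\lceil N/T_0\rceil/(kb)\big\rceil$. Let $X$ be the set of integers which have $m$ digits in base $D$, leading zeros included, all of them smaller than $P$. Give the variables of each class distinct addresses

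$$(j,e,\beta)\in\{1,\dots,k\}\times\{1,\dots,m\}\times\{1,\dots,b\}.$$

A tuple $(x_1,\dots,x_k)\in X^k$ defines a truth assignment as follows. To evaluate the variable of class $t$ with address $(j,e,\beta)$, reduce digit $e$ of $x_j$ modulo $p_t$, and take the $\beta$th lowest bit of the residue. Since $p_t>2^b$, the Chinese remainder theorem shows that every assignment arises in this way.

Consider a clause whose variables belong to the distinct classes $t_1,\dots,t_g$ and are stored in $x_{j_1},\dots,x_{j_g}$. Put $M=p_{t_1}\cdots p_{t_g}$ and

$$y=\sum_{s=1}^g\frac{M}{p_{t_s}}\,x_{j_s}.$$

The coefficients add up to at most $h2^{(b+1)(h-1)}\le A$. Hence, no carries occur in base $D$, and $0\le y<D^m$. Modulo $p_{t_s}$, each digit of $y$ equals the corresponding digit of $x_{j_s}$ multiplied by the unit $M/p_{t_s}$. Thus, $y$ determines the value of every variable of the clause. By lemma 1(iii), the clause can therefore be expressed on $W$ as a constraint

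$$\ell\cdot x\in S,\tag{3}$$

where $\ell\in\{0,1\}^d$ and $S$ is a set of at most $D^m$ integers. The set $S$ is computed by decoding every possible value of $y$.

The equations of $W$ and the conditions $x_j\in X$ $(j\le k)$ are also of the form (3). Altogether, we have a system of $\nu=O(N)$ such constraints, which is solvable if and only if the formula is satisfiable. Its solutions lie in a box $Q=[-H,H]^d$ with $H=O(D^m)$.

*Step 3: a tolerance.* Associate the sign vector $\sigma=2\ell-\mathbf 1$ with each constraint (3). Every solution satisfies $\sigma\cdot x\in2S$, because $\mathbf 1\cdot x=0$. Conversely, we claim that there is a rational constant $\eta\in(0,1)$ with the following property: if some point $x$ has $\sigma\cdot x$ within $\eta$ of $2S$ for every constraint, then the system is solvable.

Indeed, such a point satisfies $|\mathbf 1\cdot x|\le\eta$, so that $\ell\cdot x$ is within $\eta$ of $S$ for every constraint. Round $x_1,\dots,x_k$ to the nearest elements of $X$, and extend them to a point $x^*\in W$. This point is integral, by lemma 1(ii). The vector $x-x^*$ satisfies the equations of $W$ and the equations $x_1=\dots=x_k=0$, each up to an error $\eta$. These equations have only the zero solution, and so $\|x-x^*\|\le C\eta$ for a constant $C$ depending only on $W$. If $(C+1)\eta<1$, then each integer $\ell\cdot x^*$ belongs to its set $S$. This proves the claim.

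*Step 4: the balls.* Let $Z$ be the sum of the cardinalities of the $\nu$ sets $S$. For maximum covering, introduce, for every constraint and every $s\in S$, the two halfspaces

$$\sigma\cdot x\ge2s-\eta,\qquad\sigma\cdot x\le2s+\eta.$$

Use strict inequalities if the balls are to be open. Every point lies in at least one halfspace of the pair. It lies in both if $\sigma\cdot x=2s$, and it can lie in both only if $|\sigma\cdot x-2s|\le\eta$. The latter inequality holds for at most one $s$ per constraint. By step 3, the maximum over $Q$ equals $Z+\nu$ if and only if the formula is satisfiable.

For minimum covering, use instead the halfspaces $\sigma\cdot x\ge2s+\eta$ and $\sigma\cdot x\le2s-\eta$, again open or closed as required. Every point lies in at most one of the two, and the same reasoning shows that the minimum equals $Z-\nu$ if and only if the formula is satisfiable.

By (1), all halfspaces can be replaced by balls of a common radius. There are $n=2Z=O(ND^m)$ of them. After scaling by a constant, the data are integers of size $O(D^m)$. They have $O(\log n)$ bits, since $n\ge|X|=P^m$.

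*Step 5: the running time.* We have $\log_2D\le(b+1)(T+h)$, and so (2) yields

$$\log_2D^m\le(1+\delta)N/k+O(1).$$

Each formula is therefore handled in time $2^{(1-\varepsilon)(1+\delta)^2N}N^{O(1)}$, the construction included. Since $(1-\varepsilon)(1+\delta)^2+2\delta\le1-\varepsilon/2$, the total time is as announced. As $h$ was arbitrary, this contradicts SETH. □

Counting is essential in step 4: a single ball could not exclude just a slab in one of the directions $\sigma$. Slabs in *coordinate* directions can, however, be excluded within a suitable subspace, and this leads to a weaker result for feasibility. Recall that $K$-SUM asks, given $K$ sets of at most $n$ integers, whether one can pick an element from each set so that the sum is zero.

**Theorem 2.** For every $\varepsilon>0$ and every sufficiently large $d$, there is an integer $K\ge(1-\varepsilon)d$ such that $K$-SUM reduces, in $O(n\log n)$ operations, to the feasibility problem for $O(n)$ balls of equal radius in $\mathbb{R}^d$. The balls may be taken open or closed.

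*Proof.* Fix an integer $L\ge2/\varepsilon$ and distinct primes $p_1,\dots,p_L$ with product $P$. Apply lemma 1 with $h=L+1$ and $A=P$. Divide the free coordinates into groups $(z_1,\dots,z_L,v)$, and set the leftover ones to zero. In each group, impose

$$Pv+\sum_{j=1}^L\frac P{p_j}\,z_j=0.\tag{4}$$

By lemma 1(iii), the resulting subspace $W'\subseteq W$ is still defined by binary equations. The coordinates $z_j$ of all the groups are free on $W'$. Their number is $K=L\lfloor k/(L+1)\rfloor$, which is at least $(1-\varepsilon)d$ for large $d$. Assign one of the given sets to each of these *list coordinates*. Choose an integer $H$ such that $Q=[-H,H]^d$ contains every point of $W'$ whose list coordinates belong to their sets.

Consider a list coordinate $z_j$. Dividing (4) by $p_j$, we obtain, on $W'$,

$$\frac P{p_j}\,v+\sum_{l\ne j}\frac P{p_jp_l}\,z_l+\Big\lceil\frac P{p_j^2}\Big\rceil z_j=t\,z_j,\qquad t=\Big\lceil\frac P{p_j^2}\Big\rceil-\frac P{p_j^2}\in(0,1).$$

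The coefficients on the left are integers between 0 and $P$. Hence, there is a vector $\ell\in\{0,1\}^d$, with a zero in the position of $z_j$, such that $\ell\cdot x=-tz_j$ on $W'$. Let $\sigma=2\ell-\mathbf 1$. On $W'$, the sum of $\sigma_ix_i$ over all coordinates other than $z_j$ equals $\theta z_j$, where $\theta=1-2t\in(-1,1)$.

Let the point $c$ have the value $\zeta$ in the position of $z_j$, and the value $-\gamma\sigma_i$ in every other position $i$, where $\gamma\ge H$. Then

$$\|x-c\|=(d-1)\gamma+\theta z_j+|z_j-\zeta|\qquad(x\in W'\cap Q).$$

As a function of $z_j$, the right-hand side decreases strictly up to $\zeta$ and increases strictly afterwards. Given $\alpha<\beta$, it takes the same value at $\alpha$ and $\beta$ if we choose $\zeta=(\alpha+\beta)/2+\theta(\beta-\alpha)/2$. For a sufficiently large integer $\rho$, we can choose $\gamma\ge H$ so that this value is $\rho$. The open ball with center $c$ and radius $\rho$ then covers exactly the part $\alpha<z_j<\beta$ of $W'\cap Q$.

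Add $-H-1$ and $H+1$ to the set assigned to $z_j$, sort it, and introduce such a ball for each gap. Do this for every list coordinate. Next, consider the binary equations of $W'$, together with the binary equation stating that the list coordinates sum to zero. For each of them, say $\ell\cdot x=0$, use (1) to introduce two open balls which cover $\pm(2\ell-\mathbf 1)\cdot x>0$. Since $\mathbf 1\cdot x=0$ is among the equations, an uncovered point satisfies all of them. The uncovered points of $Q$ thus correspond exactly to the solutions of the $K$-SUM instance.

To obtain closed balls, scale the data by a constant so that they become integers. The clearance $\varphi$ is attained in a box with integral corners on which all distance functions are linear. It is therefore the value of a linear program with $d+1$ variables, coefficients $0,\pm1$, and integral right-hand sides. Hence, $\varphi<0$ implies $\varphi\le-1/(d+1)!$. Decreasing the radius by $1/(d+1)!$ and closing the balls gives an equivalent instance. □

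Consequently, solving feasibility in $O(n^{(1/2-\varepsilon)d})$ time for infinitely many $d$ would improve the meet-in-the-middle exponent $K/2$ for $K$-SUM by a constant factor. We state this only as a reduction, particularly since the 3SUM hypothesis has been refuted [1].

**Remark 1.** If the zero-sum equation is omitted and each set has $n$ elements, then the open balls above leave exactly $n^K$ isolated points uncovered. An algorithm with exponent near $3d/4$ therefore cannot visit every component of the uncovered region when $d$ is large.

## 4. A faster algorithm for the feasibility problem

Our algorithm first divides $Q$ into cells in which each ball depends on only one discrete choice. It then eliminates the continuous variables by linear programming duality, and treats the discrete choices by meeting in the middle.

The subdivision is that of Overmars and Yap [16]. Meeting in the middle goes back to Horowitz and Sahni [11], and Impagliazzo et al. [12] combined it with dominance searching to handle systems of inequalities. The result closest in spirit to ours is Chan's algorithm for largest empty *boxes* [7], with exponent $(5d+2)/6$.

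Put $m=\lceil\sqrt n\,\rceil$. For a given box, say that a ball is *active in coordinate* $j$ if the $j$th coordinate of its center lies in the interior of the $j$th side of the box.

**Lemma 2.** In $O(nm^d)$ time, $Q$ can be divided into $O(m^d)$ closed boxes, called *cells*, such that in each cell:

(i) fewer than $m$ balls are active in any given coordinate;

(ii) no ball is active in two coordinates.

*Proof.* Sort the $j$th coordinates of the centers, and let $X_j$ consist of the values of ranks $m,2m,\dots$. Then $|X_j|\le m$, and an open interval which avoids $X_j$ contains fewer than $m$ entries of the list.

For $j=1,\dots,d$ in turn, cut every current box perpendicularly to axis $j$. The cuts are made at the values in $X_j$, and at the $j$th center coordinate of each ball which is active in an earlier coordinate of this box. Cuts of the first kind ensure (i), and cuts of the second kind ensure (ii). By (i), each box is divided into at most $jm+1$ parts at stage $j$. The time bound follows by scanning the presorted balls for each box. □

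Fix a cell $C$. For $j=1,\dots,d$, let *group* $j$ consist of the balls active in coordinate $j$, and let group 0 consist of the remaining balls. Cut side $j$ of $C$ at the $j$th center coordinates of the balls in group $j$, and number the resulting intervals, of which there are at most $m$. A choice $\alpha=(\alpha_1,\dots,\alpha_d)$ of one interval on each side defines a closed box $C_\alpha$.

No ball is active in $C_\alpha$. Each ball $B_i$ therefore has a sign vector $\sigma$ such that

$$\|x-c_i\|-r_i=\sigma\cdot x-(\sigma\cdot c_i+r_i)\qquad(x\in C_\alpha).$$

We call $\sigma\cdot c_i+r_i$ the *offset* of the ball. By lemma 2(ii), the sign vector and the offset of a ball in group $j\ge1$ depend on $\alpha_j$ only. For group 0, they do not depend on $\alpha$ at all.

Let $b_{j\sigma}$ be the largest offset among the balls of group $j$ with sign vector $\sigma$. If there is no such ball, let $b_{j\sigma}=-\Gamma$, where $\Gamma$ is an easily computed number so large that $\sigma\cdot x+\Gamma>\max(0,\varphi)$ on $Q$. The clearance over $C_\alpha$ is the optimal value of the following linear program:

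$$\mathrm{LP}(\alpha):\qquad\text{maximize }t\quad\text{subject to}\quad x\in C_\alpha,\quad\sigma\cdot x-t\ge b_{j\sigma}\quad(0\le j\le d,\ \sigma\in\{-1,1\}^d).$$

Write $\alpha=(\alpha',\alpha'')$, where $\alpha'$ consists of the first $\lceil d/2\rceil$ indices.

**Lemma 3.** There is an integer $s$, depending only on $d$, and there are vectors $u(\alpha'),v(\alpha'')\in\mathbb{R}^s$ such that the value of $\mathrm{LP}(\alpha)$ is

$$\min_{1\le e\le s}\big(u_e(\alpha')+v_e(\alpha'')\big).$$

Once the possible values of the $b_{j\sigma}$ have been tabulated, each vector can be computed in constant time.

*Proof.* The program has the form $\max\{t\mid G(x,t)\le\beta(\alpha)\}$, where the matrix $G$ depends only on $d$. It is feasible and bounded. Its dual polyhedron

$$\{y\ge0\mid y^{\mathsf T}G=(0,\dots,0,1)\}$$

also depends only on $d$. Let $y^1,\dots,y^s$ be the vertices of this polyhedron. By duality, the value of the program is $\min_e y^e\cdot\beta(\alpha)$.

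Each entry of $\beta(\alpha)$ is, up to sign, an interval endpoint or a number $b_{j\sigma}$, and hence depends on at most one index $\alpha_j$. Let $v_e(\alpha'')$ be the sum of those terms of $y^e\cdot\beta(\alpha)$ which belong to indices in $\alpha''$, and let $u_e(\alpha')$ be the sum of the other terms. □

The next lemma is a standard application of orthogonal range searching (see [4, 10]).

**Lemma 4.** Let $U$ and $V$ be sets of at most $M$ vectors in $\mathbb{R}^s$, with $s$ fixed. A pair $(u,v)\in U\times V$ maximizing $\min_e(u_e+v_e)$ can be found in $O(M\log^{O(1)}M)$ time.

*Proof.* An index $e$ attains the minimum for a pair $(u,v)$ if and only if

$$u_e-u_f\le v_f-v_e\qquad\text{for all }f\ne e.$$

For each $e$, store the points $(u_e-u_f)_{f\ne e}$, with weights $u_e$, in a range tree. For each $v\in V$, query the tree for a point of maximum weight in the orthant described by these inequalities. Among the pairs so obtained, retain one with the largest value of $u_e+v_e$. Each of the $s$ trees is built in $O(M\log^sM)$ time and answers a query in $O(\log^sM)$ time. □

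These lemmas lead to the following procedure.

**Procedure 1** (to compute the clearance):

> divide $Q$ into cells as in lemma 2;
> **for** each cell **do**
> &emsp;**begin**
> &emsp;&emsp;tabulate the values of the $b_{j\sigma}$;
> &emsp;&emsp;list all vectors $u(\alpha')$ and all vectors $v(\alpha'')$;
> &emsp;&emsp;use lemma 4 to find an $\alpha$ maximizing the value of $\mathrm{LP}(\alpha)$;
> &emsp;&emsp;solve $\mathrm{LP}(\alpha)$
> &emsp;**end**;
> **return** the best solution $(x,t)$ found.

**Theorem 3.** In fixed dimension $d\ge3$, the clearance and a point attaining it can be computed in time

$$O\big(n^{(d+\lceil d/2\rceil)/2}\log^{O(1)}n\big)\subseteq O\big(n^{(3d+1)/4}\log^{O(1)}n\big).$$

The same bound holds for the feasibility problem, with open or closed balls, and for finding a largest empty ball.

*Proof.* The boxes $C_\alpha$ of all the cells cover $Q$. Correctness therefore follows from lemmas 3 and 4.

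Consider the work done in one cell. Group 0 is processed in $O(n)$ time. Each other group has fewer than $m$ balls and at most $m$ intervals, so that its table takes $O(m^2)$ time. The two lists contain at most $m^{\lceil d/2\rceil}$ vectors each, and $m^{\lceil d/2\rceil}\ge m^2\ge n$. The final linear program has constant size. Thus, each of the $O(m^d)$ cells requires $O(m^{\lceil d/2\rceil}\log^{O(1)}n)$ time. □

## 5. Approximate minimum covering

Depth is often much easier to approximate than to compute (see Aronov and Har-Peled [2]). For minimum covering, a small change to Procedure 1 shows that the lower bound of theorem 1 applies only when high accuracy is required.

**Theorem 4.** Fix $d\ge3$, and let $0<\varepsilon\le1$. For open or closed balls, a point of $Q$ covered by at most $1+\varepsilon$ times the minimum number of balls can be found in $O\big(n^{(3d+1)/4}(\varepsilon^{-1}\log n)^{O(1)}\big)$ time.

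*Proof.* Let $E$ consist of 0 and of the numbers $\lfloor(1+\varepsilon)^e\rfloor\le2n$, for $e=0,1,\dots$. For every integer $a$ between 0 and $n$, the set $E$ has an element between $a$ and $(1+\varepsilon)a$.

In a given cell, choose an *allowance* $a_{j\sigma}\in E$ for every group $j$ and every sign vector $\sigma$. There are $(\varepsilon^{-1}\log n)^{O(1)}$ ways to do so. Redefine $b_{j\sigma}$ as the $(a_{j\sigma}+1)$st largest offset, counted with multiplicity, among the balls of group $j$ with sign vector $\sigma$. If there are not enough such balls, let $b_{j\sigma}=-\Gamma$. This number still depends on at most one index $\alpha_j$.

A point $x\in C_\alpha$ lies in at most $a_{j\sigma}$ of these balls if and only if $\sigma\cdot x\ge b_{j\sigma}$ (open balls) or $\sigma\cdot x>b_{j\sigma}$ (closed balls). Hence, the cell contains a point respecting all the allowances if and only if some modified program $\mathrm{LP}(\alpha)$ has nonnegative, respectively positive, value. Lemmas 3 and 4 decide this as before.

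Among all successful choices of a cell and of allowances, take one with the least total allowance, and return the corresponding point. It is covered by at most this total. On the other hand, rounding up the counts of an optimal point to elements of $E$ gives a successful choice whose total is at most $1+\varepsilon$ times the optimum. □

## 6. Discussion

Under SETH, theorem 1 determines the exponent of the two covering problems up to a term $o(d)$. Together with theorem 3, it separates these problems from feasibility in all large dimensions. It also shows that a fixed set of facet directions is not enough to explain why cubes are easy to hit.

We have not determined the exponent of the feasibility problem. Theorem 3 gives about $3d/4$, whereas theorem 2 only accounts for about $d/2$, and does so relative to $K$-SUM. Procedure 1 spends a factor $n^{d/2}$ on the cells and a factor $n^{d/4}$ within each of them. It would be interesting to know whether neighboring cells can share part of this work.

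Finally, our results concern large dimensions. The threshold in theorem 1 is not explicit, and the exponent of the logarithm in theorem 3 grows rapidly with $d$. Finding the smallest dimension in which hitting $L_1$-balls is harder than avoiding them remains open.
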